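\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Ideal Paths and Implicit Bias of Gradient Descent\\ under Arbitrary Data Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models are trained on data whose order and weights change over time, whereas implicit-bias theorems cover a few regular schedules. We study logistic gradient descent (GD) under a general schedule. The relevant statistic is the \emph{exposure} $N_i$ of each sample, the sum of the step sizes applied to it. A frequently used sample acts as a moving constraint that keeps its margin above $\log N_i$, and a rarely used sample acts as a hinge penalty of weight $N_i$. These rules define an \emph{ideal path}, whose extreme cases are the two stages found by Xiao and Jia for full-batch GD. For linear models, we prove that GD follows this path from any initialization and over any horizon, with an error of optimal order. Consequently, a schedule with bounded steps yields the maximum-margin direction on every separable dataset if and only if the logarithms of the exposures are asymptotically equal. For homogeneous networks, including deep ReLU networks, exposures $N_i=N^{\alpha_i+o(1)}$ with $\alpha_i>0$ drive the rescaled iterates, in any order, to KKT points of the minimum-norm problem with margins $\alpha_i$. This holds whenever the normalized margin is eventually bounded below by a positive constant, and in particular from large initializations with positive margins. Finally, we find the exact amount of replay that a linear model needs to retain an old task. It is a Lagrange multiplier times the logarithm of the training time, and geometrically spaced replays attain it.
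\end{abstract}

\section{Introduction}

A model is seldom trained on all of its data at once. Samples arrive in minibatches or task by task, their weights change, and old data are replayed now and then. The theory of implicit bias was built for a more regular situation. Full-batch GD on separable logistic regression converges in direction to the maximum-margin separator \citep{soudry}, and gradient flow on a homogeneous network approaches the KKT points of the corresponding problem \citep{lyu}. Known extensions treat random or periodic schedules by comparing an averaged update with the full gradient. They leave open which schedules preserve this bias and what replaces it under the others.

\citet{xiao} recently described one irregular schedule: long training on an earlier task, modeled by a large initialization, followed by full-batch training on a new one. They approximate the trajectory by a piecewise linear ideal path with two stages. The sample weights determine the velocity in the first stage and disappear in the second.

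Our starting point is that these two stages are two ways in which a single sample can act, and that the amount of training it has received decides between them. Let $N_i$ be the total step size applied to sample $i$, and let $N=\sum_iN_i$. The parameters grow on the scale $\log N$. A sample with $N_i$ of order $\log N$ can push only a limited distance on this scale, and pushes while it is misclassified. A sample with polynomial exposure can push as far as necessary, and stops when its margin reaches $\log N_i$. Both kinds may be present together, and different samples may impose different margins. We show that these rules govern GD even when no averaging is possible, for instance when a single task occupies almost all of the training so far.

\subsection{Contributions}

\begin{itemize}
\item We construct an ideal path from the exposures and the data. For linear models it is unique and has finitely many segments (Section~\ref{sec:path}).

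\item We bound the distance from linear logistic GD to this path by
\[
O\bigl(\Delta+\log(2+s)\bigr),
\]
where $s$ is the path parameter and $\Delta$ is the accuracy with which the exposures are described. The bound allows any order and any bounded step sizes. We also prove that homogeneous networks follow ideal paths at large initialization (Section~\ref{sec:convergence}).

\item We give a necessary and sufficient condition on a schedule for the maximum-margin bias, and identify the limit when the exposures grow at different polynomial rates. The same law holds for deep ReLU networks, with KKT points in place of minimizers (Sections~\ref{sec:linear-bias} and~\ref{sec:network-bias}).

\item We determine the least amount of replay that prevents forgetting in the linear model, including its leading constant (Section~\ref{sec:replay}).
\end{itemize}

\subsection{Related Work}

\paragraph{Implicit bias under sampling and reweighting.}
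\citet{nacson} extend the result of \citet{soudry} to SGD with a small fixed step and sampling without replacement, and \citet{wu} treat large constant steps in the full-batch case. For homogeneous networks, \citet{lyu} and \citet{ji} study full-batch dynamics. The closest result on networks is due to \citet{schechtman}. They prove convergence to the KKT set for independent uniform minibatches, on the event that the normalized margin has a positive lower limit. For logistic loss, this is a special case of Theorem~\ref{thm:network-bias}. Importance weights lose their effect in long training \citep{byrd}, provably so for linear models when they converge to positive limits \citep{zhai}. Unequal margins can instead be obtained by rescaling the logits \citep{kini}. We determine how unequal the weights must become to change the limit.

\paragraph{Sequential training and replay.}
Weakly regularized continual learning reduces to sequential projections \citep{evron}, a viewpoint developed for homogeneous networks by \citet{schliserman}. Without regularization, \citet{jung} prove convergence to the joint maximum-margin direction for cyclic or random task orders. They assume a fixed budget per task, a small step size, and nondegenerate support vectors. Corollary~\ref{cor:iff} removes these three assumptions and the restriction on the order. The ideal path, its two minimum-norm rules, and the argument that it has finitely many segments are due to \citet{xiao} in the full-batch case. Replay at increasing intervals is used empirically, for example by \citet{feng}. Theorem~\ref{thm:replay} gives a setting in which it is optimal.

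\paragraph{Moving constraints and nonsmooth dynamics.}
With only frequent samples, our path is a sweeping process \citep{moreau}. The Lyapunov function in our linear analysis is adapted to the faces of a hyperplane arrangement, an idea from the Skorokhod problem \citep{dupuis}. Related boundedness results appear in \citet{block} and \citet{sharifnassab}. For networks, we use an arclength parameterization from rate-independent systems \citep{efendiev}, a local form of the perceptron argument of \citet{novikoff}, and the limit-set method of \citet{benaim} and \citet{davis2020}.

\section{Construction of the Ideal Path}
\label{sec:path}

\subsection{Logistic GD under a data schedule}
\label{sec:setting}

Sample $i\in\{1,\ldots,n\}$ has margin $f_i(w)$ at the parameter $w\in\mathbb R^d$. A \emph{schedule} is an array $\eta_{k,i}\ge0$ with $\sum_i\eta_{k,i}\le\bar\eta$, where $\bar\eta$ is any finite constant. A \emph{run} is a sequence
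\begin{equation}
w_{k+1}=w_k+\sum_i\eta_{k,i}\,q(f_i(w_k))\,g_{k,i},
\qquad g_{k,i}\in D_i(w_k),\qquad q(m)=\frac1{1+e^m},
\label{eq:gd}
\end{equation}
where $D_i$ is the generalized gradient of $f_i$ specified below. This includes minibatches in any order, task sequences, varying weights, and varying step sizes. Our estimates are pathwise, so the schedule may be random or adaptive unless we call it fixed. Define
\[
N_i(k)=\sum_{j<k}\eta_{j,i},\qquad N(k)=\sum_iN_i(k),\qquad h_k=\log(1+N(k)).
\]
We call $N_i(k)$ the \emph{exposure} of sample $i$.

\paragraph{Linear models.}
Here $f_i(w)=z_i^\top w$ and $D_i=\{z_i\}$, for nonzero signed features $z_i$. Write $M=\max_i\|z_i\|$. A set of samples is strictly separable if some unit vector $a$ satisfies $z_i^\top a\ge\gamma>0$ on that set.

\paragraph{Homogeneous networks.}
Here each $f_i$ is locally Lipschitz, semialgebraic, and positively homogeneous of degree $L\ge1$. The map $D_i$ is a semialgebraic conservative field for $f_i$ with convex values \citep{bolte}. That is, $D_i$ is locally bounded, has a closed graph and nonempty convex values, and along every absolutely continuous curve $y$, for almost every $t$,
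\begin{equation}
\frac{d}{dt}f_i(y(t))=g^\top\dot y(t)\qquad\text{for all }g\in D_i(y(t)).
\label{eq:chain}
\end{equation}
We also require
\begin{equation}
D_i(cw)=c^{L-1}D_i(w)\quad(c>0),\qquad g^\top w=Lf_i(w)\quad(g\in D_i(w)).
\label{eq:euler}
\end{equation}
These conditions hold for bias-free ReLU networks of any depth. One may take for $D_i$ the Clarke subdifferential or the convex hull of the outputs of backpropagation; see \citet{schechtman}.

\paragraph{Exposure profiles.}
Split the samples into a \emph{frequent} set $\cF$ and a \emph{rare} set $\cR$. The \emph{level} of a sample is
\[
\ell_i(k)=\log(1+N_i(k))\quad(i\in\cF),\qquad \ell_i(k)=N_i(k)\quad(i\in\cR).
\]
Fix $\kappa\in(0,1]$. A \emph{profile} is a continuous piecewise linear map $\beta:[0,\infty)\to\mathbb R^n$ with finitely many pieces, $\beta(0)=0$, and $\kappa\le\dot\beta_i\le1/\kappa$. A schedule \emph{follows $\beta$ with discrepancy $\Delta$ up to time $K$} if there are $0=s_0\le\cdots\le s_K$ with
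\begin{equation}
|\ell_i(k)-\beta_i(s_k)|\le\Delta\qquad\text{for all $i$ and all }k\le K.
\label{eq:discrepancy}
\end{equation}
For frequent samples this prescribes only the cumulative exposures, and only up to a factor $e^\Delta$.

An \emph{ideal path} for $\beta$ is a locally Lipschitz curve $P$ such that, almost everywhere,
\begin{equation}
\dot P(s)=\sum_i\lambda_i(s)g_i(s),\qquad g_i(s)\in D_i(P(s)),
\label{eq:ideal}
\end{equation}
with coefficients $\lambda_i$ obeying the following two rules.

\subsection{Rare Samples: Negative-Margin Correction}

A rare sample uses all of its exposure while misclassified and none of it while correctly classified. For $i\in\cR$ we require
\begin{equation}
0\le\lambda_i\le\dot\beta_i,\qquad
\lambda_i=\dot\beta_i\ \text{ if }f_i(P)<0,\qquad
\lambda_i=0\ \text{ if }f_i(P)>0.
\label{eq:rare}
\end{equation}
If all samples are rare and $\beta_i(s)=p_is$, the linear model gives Stage~1 of \citet{xiao} with weights $p_i$.

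\subsection{Frequent Samples: Moving Margin Constraints}

At a positive margin $m$, an exposure $e^{\beta_i}$ produces a total push of order $e^{\beta_i-m}$. This is enormous below the level $\beta_i$ and negligible above it. For $i\in\cF$ we therefore require
\begin{equation}
f_i(P(s))\ge\beta_i(s),\qquad \lambda_i\ge0,\qquad
\lambda_i=0\ \text{ if }f_i(P(s))>\beta_i(s).
\label{eq:frequent}
\end{equation}
If all samples are frequent and $\beta_i(s)=s$, the linear model gives Stage~2 of \citet{xiao}, parameterized by the minimum margin.

\subsection{Geometric Properties of the Ideal Path}

For a linear model, write $m_i=z_i^\top P(s)$. The two rules are the optimality conditions for the velocity that minimizes
\begin{equation}
\frac12\|v\|^2-\sum_{i\in\cR:\,m_i<0}\dot\beta_i\,z_i^\top v
+\sum_{i\in\cR:\,m_i=0}\dot\beta_i\,[-z_i^\top v]_+
\quad\text{subject to}\quad z_i^\top v\ge\dot\beta_i\ \ (i\in\cF,\ m_i=\beta_i).
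\label{eq:velocity}
\end{equation}

\begin{proposition}[Geometry of the linear path]
\label{prop:geometry}
Consider a linear model whose frequent samples are strictly separable. For every profile and every $P(0)$ with $z_i^\top P(0)\ge0$ for $i\in\cF$, there is a unique ideal path. It has finitely many linear segments. Its coefficients can be chosen at most $\bar\lambda$, a constant depending only on the data and $\kappa$.
\end{proposition}

\section{Convergence Results}
\label{sec:convergence}

\subsection{Uniform Approximation for Linear Models}

\begin{theorem}[Approximation of the training path]
\label{thm:linear}
Under the assumptions of Proposition~\ref{prop:geometry}, there is a constant $C$, depending only on the data, $\kappa$, and $\bar\eta$, with the following property. If a schedule follows $\beta$ with discrepancy $\Delta$ up to time $K$, then every run satisfies
\begin{equation}
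\max_{k\le K}\|w_k-P(s_k)\|\le\|w_0-P(0)\|+C\bigl(\Delta+\log(2+s_K)\bigr).
\label{eq:main}
\end{equation}
\end{theorem}

The constant does not depend on the horizon, the initial point, or the number of pieces of the profile. The term $\Delta$ is needed already for one sample. Section~\ref{sec:examples} shows that the logarithm is needed too.

The theorem can be applied again after resetting the exposures, and the errors add. For example, consider full-batch GD from a point of norm $R$. Treat all samples as rare until the ideal margins are nonnegative, and as frequent afterwards. This recovers the two-stage path of \citet{xiao}, with error $O(\log(2+R+h_k))$ at every iteration $k$.

\subsection{Homogeneous Networks at Large Initialization}

For networks we take all samples to be frequent. Parameters of size $R$ have margins of size $R^L$, so the analogue of~\eqref{eq:discrepancy} is
\begin{equation}
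\max_{k,i}\bigl|R^{-L}\log(1+N_i(k))-\beta_i(s_k)\bigr|\longrightarrow0\qquad(R\to\infty).
\label{eq:scaled}
\end{equation}

\begin{theorem}[Ideal paths of networks]
\label{thm:network-path}
Fix a homogeneous network, a profile $\beta$, a number $S>0$, and a point $u_0$ with $\min_if_i(u_0)>0$. For a sequence $R\to\infty$, take runs with $w_0/R\to u_0$ whose schedules satisfy~\eqref{eq:scaled} for some $0=s_0\le\cdots\le s_K=S$. Then, along a subsequence,
\[
\max_{k\le K}\|w_k/R-P(s_k)\|\longrightarrow0
\]
for an ideal path $P$ with $P(0)=u_0$. If $D_i=\{\nabla f_i\}$ with locally Lipschitz gradients, this path is unique and the whole sequence converges.
\end{theorem}

\subsection{Proof Sketch}

For linear models, write the ideal path as $P(0)+\sum_i\Lambda_i(s)z_i$. We give each sample its own clock, by evaluating $\Lambda_i$ at the parameter where $\beta_i$ equals the actual level $\ell_i(k)$. The resulting sequence stays within $O(\Delta)$ of the ideal path and moves along $z_i$ only when GD uses sample $i$. Because $q$ is decreasing, GD pushes less than this sequence when its own margin is much larger, and more when its margin is much smaller. A Lyapunov function turns this sign condition into a bound that does not accumulate over time.

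For networks, the difficulty is that a long block on one task might damage the other margins. Repairing them could cause further damage, so that the parameters travel a macroscopic distance while the levels hardly change. We parameterize the run by its length, which makes such a jump visible in the limit. It would start at a point $u$ satisfying all constraints and use only samples whose margins are at most their values at $u$. Semismoothness then shows that it leaves $u$ at speed zero. Homogeneity shows that it increases the norm at a positive speed. Hence no jump occurs, and the limit is an ideal path.

\section{Implicit Bias and Replay}

We now assume $N(k)\to\infty$ and use ideal paths to determine the limiting direction.

\subsection{Linear Models}
\label{sec:linear-bias}

\begin{theorem}[Exposure law for linear models]
\label{thm:linear-bias}
Suppose the frequent samples are strictly separable and
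\[
\frac{\log(1+N_i(k))}{h_k}\to\alpha_i>0\quad(i\in\cF),\qquad
\frac{N_i(k)}{h_k}\to c_i\in[0,\infty)\quad(i\in\cR).
\]
Then, from every initialization,
\begin{equation}
\frac{w_k}{h_k}\longrightarrow w^*=\argmin_w\Bigl\{\frac12\|w\|^2+\sum_{i\in\cR}c_i[-z_i^\top w]_+\ :\ z_i^\top w\ge\alpha_i\ \ (i\in\cF)\Bigr\}.
\label{eq:law}
\end{equation}
If $\ell_i(k)-\alpha_ih_k$ and $\ell_i(k)-c_ih_k$, respectively, stay bounded, then $w_k=h_kw^*+O(\log h_k)$.
\end{theorem}

\begin{corollary}[Schedules with the maximum-margin bias]
\label{cor:iff}
For a fixed schedule, the following are equivalent.
\begin{enumerate}
\item[(a)] On every strictly separable dataset of $n$ samples and from every initialization, $w_k/\|w_k\|$ converges to the maximum-margin direction.
\item[(b)] $\log N_i(k)/\log N(k)\to1$ for every $i$.
\end{enumerate}
\end{corollary}

Condition (b) holds almost surely for uniform sampling, and it holds for every sequence of shuffled epochs. It also covers schedules far from these. Suppose $m\ge2$ disjoint tasks are visited cyclically, with fixed weights and step size, and with nondecreasing budgets $T_1,T_2,\ldots$. Put $S_j=T_1+\cdots+T_j$. During block $j+1$ every task has had at least $S_{j-m}/m$ steps, and all tasks but one have had at most $S_j$. Thus (b) is equivalent to
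\[
\log S_{j+1}/\log S_j\longrightarrow1.
\]
The joint maximum-margin bias survives the budgets $T_j=j!$, although each block is eventually much longer than all earlier training. It fails for $T_j=2^{2^j}$.

\subsection{Homogeneous Networks}
\label{sec:network-bias}

For $\alpha_1,\ldots,\alpha_n>0$, consider the problem
\begin{equation}
\min\tfrac12\|x\|^2\quad\text{over}\quad\cK=\{x:f_i(x)\ge\alpha_i\text{ for all }i\}.
\label{eq:network-problem}
\end{equation}
A point $x\in\cK$ is a \emph{KKT point} if $x=\sum_i\lambda_ig_i$ with $g_i\in D_i(x)$, $\lambda_i\ge0$, and $\lambda_i=0$ whenever $f_i(x)>\alpha_i$.

\begin{theorem}[Exposure law for networks]
\label{thm:network-bias}
Consider a run of a homogeneous network with $\log(1+N_i(k))/h_k\to\alpha_i>0$ for every $i$. Put $\bar w_k=w_k/h_k^{1/L}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_k\min_if_i(w_k)/\|w_k\|^L>0$.
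\item[(ii)] At least one limit point of $(\bar w_k)$ lies in $\cK$.
\item[(iii)] The norms $\|\bar w_k\|$ converge to a finite limit, and every limit point of $(\bar w_k)$ is a KKT point of~\eqref{eq:network-problem}.
\end{enumerate}
These statements hold in each of the following cases.
\begin{enumerate}
\item[(A)] The schedule is fixed, $w_0=Ru_0+o(R)$ with $\min_if_i(u_0)>0$, and $R$ is sufficiently large.
\item[(B)] $L=1$, and some vector $a$ satisfies $a^\top g\ge1$ for all $i$, all $w$, and all $g\in D_i(w)$. Here $w_0$ is arbitrary.
\end{enumerate}
\end{theorem}

Condition (i) is the late-stage assumption of \citet{schechtman}. It is necessary for (iii), and the theorem shows that no randomness or periodicity has to be added to it. Under condition (b) of Corollary~\ref{cor:iff}, all $\alpha_i$ equal one and~\eqref{eq:network-problem} is the usual maximum-margin problem. Case (B) includes two-layer leaky ReLU networks with fixed nonzero output weights on linearly separable data, the setting of \citet{brutzkus}.

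\subsection{The Cost of Replay}
\label{sec:replay}

Return to linear models. Let $\cF$ be a new task and $\cR$ an old one, and assume that all $n$ samples together are strictly separable. A run \emph{retains} the old task if
\[
\liminf_k\ \min_{i\in\cR}\ z_i^\top w_k/h_k\ge0.
\]
Equivalently, the logistic loss of the old task is $o(h_k)$. Define
\begin{equation}
w^\circ=\argmin_w\bigl\{\tfrac12\|w\|^2:\ z_i^\top w\ge1\ (i\in\cF),\quad z_i^\top w\ge0\ (i\in\cR)\bigr\}.
\label{eq:retention}
\end{equation}
Let $\lambda^\circ$ be the minimum of $\sum_{i\in\cR}\lambda_i$ over the Lagrange multiplier vectors $\lambda$ of this problem.

\begin{theorem}[Optimal replay]
\label{thm:replay}
Suppose $\log(1+N_i(k))/h_k\to1$ for $i\in\cF$. Every run that retains the old task satisfies
\[
\liminf_k\ \frac1{h_k}\sum_{i\in\cR}N_i(k)\ge\lambda^\circ,
\]
however the replays are placed. Conversely, suppose $N_i(k)/h_k\to\lambda_i$ for $i\in\cR$, where $\lambda$ attains the minimum defining $\lambda^\circ$. Then $w_k/h_k\to w^\circ$, and the old task is retained.
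\end{theorem}

With a constant step size $\eta$, we have $h_k=\log k+O(1)$. The optimum is then attained by replaying each old sample with $\lambda_i>0$ at geometrically spaced iterations, with ratio $e^{\eta/\lambda_i}$. The other old samples need no replay. Retention at this cost keeps the limiting margins nonnegative. By Theorem~\ref{thm:linear-bias}, replaying every old sample $k^{\alpha+o(1)}$ times makes them at least $\alpha$, for $0<\alpha\le1$.

\section{Analytic Examples}
\label{sec:examples}

\paragraph{From forgetting to joint training.}
Take a new sample $z_1=(1,0)$ with $N_1(k)=k$ and an old sample $z_2=(-1,1)$. Solving~\eqref{eq:law} gives
\[
\frac{w_k}{\log k}\longrightarrow
\begin{cases}
(1,\min\{c,1\}),&N_2(k)=(c+o(1))\log k,\\
(1,1+\alpha),&N_2(k)=k^{\alpha+o(1)},\quad0<\alpha\le1.
\end{cases}
\]
Thus $\lambda^\circ=1$. Every fixed positive replay fraction gives the joint maximum-margin solution $(1,2)$.

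\paragraph{Equal final exposures, different classifiers.}
Use the features $z_1=(2,0)$ and $z_2=(1,2)$ of \citet{xiao}, both frequent, and start at zero. Let the profile have slopes $(1,1/10)$ on $[0,R]$ and $(1/10,1)$ on $[R,2R]$. By~\eqref{eq:velocity}, the velocity is $(1/2,0)$ until $s=R$, then $(1/20,0)$ until $s=27R/19$, and then $(1/5,2/5)$. Both levels end at $11R/10$, and $P(2R)=(121,44)R/190$. The straight profile with the same final levels ends at $(22,11)R/40$. By Theorem~\ref{thm:linear}, schedules with bounded discrepancy reach these two points up to $O(\log R)$. Thus the history of the levels matters on a finite horizon, and the ideal path accounts for its effect.

\paragraph{The logarithmic error.}
The following is a degenerate dataset of the kind analyzed by \citet{soudry}. Take $z_1=(1,0)$, $z_2=(1,1)$, $\eta_{k,i}=1/2$, and $w_0=0$. With $\beta_i(s)=s$, the discrepancy is zero and $P(s)=(s,0)$. Write $w_k=(a_k,b_k)$. The updates give $e^{a_{k+1}}\le e^{a_k}+2$ and $e^{b_{k+1}}\ge e^{b_k}+e^{-a_k}/4$. Hence $b_k\ge\log\log k-O(1)$, which matches the order of~\eqref{eq:main}.

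\section{Conclusion}

In the regimes studied here, a data schedule acts on logistic GD through the cumulative exposures of the samples. Polynomial exposures set margin constraints, and logarithmic exposures set hinge penalties. This yields an exact criterion for the maximum-margin bias, its extension to homogeneous networks, and the optimal amount of replay. Three questions remain. We do not treat exposures strictly between $O(\log N)$ and $N^{\Omega(1)}$. The constant in Theorem~\ref{thm:linear} may be exponential in the dimension. For networks, we obtain convergence to the set of KKT points and do not determine which schedules converge to a single one.

\begin{thebibliography}{99}\small

\bibitem[Aubin and Cellina(1984)]{aubin}
Aubin JP, Cellina A (1984) \emph{Differential Inclusions} (Springer).

\bibitem[Bena\"im et~al.(2005)]{benaim}
Bena\"im M, Hofbauer J, Sorin S (2005) Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44.

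\bibitem[Block and Levin(1970)]{block}
Block HD, Levin SA (1970) On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.} 26.

\bibitem[Bolte and Pauwels(2021)]{bolte}
Bolte J, Pauwels E (2021) Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Programming} 188.

\bibitem[Brutzkus et~al.(2018)]{brutzkus}
Brutzkus A, Globerson A, Malach E, Shalev-Shwartz S (2018) SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}.

\bibitem[Byrd and Lipton(2019)]{byrd}
Byrd J, Lipton Z (2019) What is the effect of importance weighting in deep learning? \emph{ICML}.

\bibitem[Davis and Drusvyatskiy(2022)]{davis2022}
Davis D, Drusvyatskiy D (2022) Conservative and semismooth derivatives are equivalent for semialgebraic maps. \emph{Set-Valued Var. Anal.} 30.

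\bibitem[Davis et~al.(2020)]{davis2020}
Davis D, Drusvyatskiy D, Kakade S, Lee JD (2020) Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20.

\bibitem[Dupuis and Ishii(1991)]{dupuis}
Dupuis P, Ishii H (1991) On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics} 35.

\bibitem[Efendiev and Mielke(2006)]{efendiev}
Efendiev M, Mielke A (2006) On the rate-independent limit of systems with dry friction and small viscosity. \emph{J. Convex Anal.} 13.

\bibitem[Evron et~al.(2023)]{evron}
Evron I, Moroshko E, Buzaglo G, Khriesh M, Marjieh B, Srebro N, Soudry D (2023) Continual learning in linear classification on separable data. \emph{ICML}.

\bibitem[Feng et~al.(2026)]{feng}
Feng Y, Wang H, Li J, Chu X, Kang Z, Liu Y, Wang Y, Yu PS, Wu XM (2026) FOREVER: Forgetting curve-inspired memory replay for language model continual learning. arXiv:2601.03938.

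\bibitem[Ji and Telgarsky(2020)]{ji}
Ji Z, Telgarsky M (2020) Directional convergence and alignment in deep learning. \emph{NeurIPS}.

\bibitem[Jung et~al.(2025)]{jung}
Jung H, Cho H, Yun C (2025) Convergence and implicit bias of gradient descent on continual linear classification. \emph{ICLR}. arXiv:2504.12712.

\bibitem[Kini et~al.(2021)]{kini}
Kini GR, Paraskevas O, Oymak S, Thrampoulidis C (2021) Label-imbalanced and group-sensitive classification under overparameterization. \emph{NeurIPS}.

\bibitem[Lyu and Li(2020)]{lyu}
Lyu K, Li J (2020) Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}.

\bibitem[Moreau(1977)]{moreau}
Moreau JJ (1977) Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations} 26.

\bibitem[Nacson et~al.(2019)]{nacson}
Nacson MS, Srebro N, Soudry D (2019) Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. \emph{AISTATS}.

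\bibitem[Novikoff(1962)]{novikoff}
Novikoff ABJ (1962) On convergence proofs on perceptrons. \emph{Proc. Symp. Mathematical Theory of Automata}.

\bibitem[Schechtman and Schreuder(2025)]{schechtman}
Schechtman S, Schreuder N (2025) The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668.

\bibitem[Schliserman et~al.(2026)]{schliserman}
Schliserman M, Buzaglo G, Evron I, Soudry D (2026) Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559.

\bibitem[Sharifnassab et~al.(2020)]{sharifnassab}
Sharifnassab A, Tsitsiklis JN, Golestani SJ (2020) Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. \emph{IEEE Trans. Automat. Control} 65.

\bibitem[Soudry et~al.(2018)]{soudry}
Soudry D, Hoffer E, Nacson MS, Gunasekar S, Srebro N (2018) The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.} 19.

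\bibitem[Wu et~al.(2023)]{wu}
Wu J, Braverman V, Lee JD (2023) Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}.

\bibitem[Xiao and Jia(2026)]{xiao}
Xiao J, Jia H (2026) Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142.

\bibitem[Zhai et~al.(2023)]{zhai}
Zhai R, Dan C, Kolter JZ, Ravikumar P (2023) Understanding why generalized reweighting does not improve over ERM. \emph{ICLR}.

\end{thebibliography}

\appendix

\section{Geometry of the Ideal Path}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
It suffices to construct the path on an interval where $\dot\beta$ is constant. Call $m_i-\beta_i$ the gap of a frequent sample and $m_i$ the gap of a rare sample.

\emph{One segment.}
Let $\Psi$ be the objective in~\eqref{eq:velocity}, set to $+\infty$ where a constraint fails. A large multiple of the separating vector $a$ is feasible, so $\Psi$ has a unique minimizer $v$. Optimality gives $v=\sum_i\lambda_iz_i$ with coefficients satisfying~\eqref{eq:rare} and~\eqref{eq:frequent}. It also gives two further properties. A frequent sample with $\lambda_i>0$ has $z_i^\top v=\dot\beta_i$. A rare sample at zero margin has $\lambda_i=0$ if $z_i^\top v>0$, and $\lambda_i=\dot\beta_i$ if $z_i^\top v<0$. Hence the same coefficients obey the rules along the line with velocity $v$, until a nonzero gap reaches zero. Call this an event.

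\emph{Finitely many segments.}
Let $\Psi^\circ$ be the objective in the interior of this segment. It arises from $\Psi$ by deleting the constraints that are slack at $v$, and by replacing each hinge that is differentiable at $v$ with its linear piece there. Thus $\Psi^\circ=\Psi$ near $v$, and the two have the same minimizer and minimum. At the next event, constraints are added or linear pieces are replaced by hinges, so the new objective is at least $\Psi^\circ$. The minimum value therefore never decreases. By strict convexity, it increases whenever the velocity changes. There are finitely many possible objectives, so there are finitely many changes. While the velocity is constant, the gaps are affine and produce at most $n$ events.

\emph{Bounded coefficients.}
Rare coefficients are at most $1/\kappa$. Let $\Sigma=\sum_{i\in\cF}\lambda_i$. Taking inner products of $v=\sum_i\lambda_iz_i$ with $a$ and with $v$ gives
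\[
\gamma\Sigma\le\|v\|+nM/\kappa,\qquad \|v\|^2\le(\Sigma+nM\|v\|)/\kappa.
\]
Together these bound $\|v\|$ and $\Sigma$.

\emph{Uniqueness.}
For two ideal paths $P,P'$, either rule gives $(\lambda_i-\lambda_i')\,z_i^\top(P-P')\le0$. Summing over $i$ shows that $\|P-P'\|$ is nonincreasing.
\end{proof}

\section{Proof of Path Convergence}

\subsection{A comparison principle for linear models}

Write $\pi_{k,i}=\eta_{k,i}q(f_i(w_k))$ for the coefficients in~\eqref{eq:gd}.

\begin{lemma}[Comparison]
\label{lem:comparison}
Let $x_{k+1}=x_k+\sum_i\mu_{k,i}z_i$ with $0\le\mu_{k,i}\le B$. Let $\delta\ge1$ and $\epsilon_{k,i}\ge0$. Suppose that, for all $i$ and all $k<K$,
\begin{equation}
\begin{aligned}
z_i^\top(w_k-x_k)>\delta&\ \Longrightarrow\ \pi_{k,i}\le\mu_{k,i}+\epsilon_{k,i},\\
z_i^\top(w_k-x_k)<-\delta&\ \Longrightarrow\ \pi_{k,i}\ge\mu_{k,i}-\epsilon_{k,i}.
\end{aligned}
\label{eq:sign}
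\end{equation}
Then, with $C$ depending only on the data, $B$, and $\bar\eta$,
\[
\max_{k\le K}\|w_k-x_k\|\le\|w_0-x_0\|+C\delta+M\sum_{k<K}\sum_i\epsilon_{k,i}.
\]
\end{lemma}

\begin{proof}
Put $e_k=w_k-x_k$. Set $\nu_{k,i}=0$ if $|z_i^\top e_k|>\delta$ and $(\pi_{k,i}-\mu_{k,i})z_i^\top e_k>0$. Otherwise set $\nu_{k,i}=\pi_{k,i}-\mu_{k,i}$. Then
\begin{equation}
\nu_{k,i}\,z_i^\top e_k\le0\qquad\text{whenever }|z_i^\top e_k|>\delta.
\label{eq:nu}
\end{equation}
Let $e'=e_k+\sum_i\nu_{k,i}z_i$. We have $\|e'-e_k\|\le B':=nM(B+\bar\eta)$, and~\eqref{eq:sign} gives $\|e_{k+1}-e'\|\le M\sum_i\epsilon_{k,i}$.

Let $\mathcal U$ be the finite family of intersections of the hyperplanes $z_i^\perp$, including $\mathbb R^d$ itself. Write $\Pi_U$ for orthogonal projection onto $U$. Let $\rho$ be the smallest nonzero value of $\|\Pi_Uz_i\|$ over $U\in\mathcal U$ and all $i$. Define
\[
c_0=0,\qquad c_{j+1}=c_j+\rho^{-2}\bigl(M\sqrt{c_j}+MB'+2\delta\bigr)^2,\qquad
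V(e)=\max_{U\in\mathcal U}\bigl(\|\Pi_Ue\|^2+c_{\operatorname{codim}U}\bigr)^{1/2}.
\]
The function $V$ is $1$-Lipschitz. Since $\sqrt{c_d}\le C\delta$, it satisfies $\|e\|\le V(e)\le\|e\|+C\delta$. It therefore suffices to prove $V(e')\le V(e_k)$.

Let $U$ attain the maximum for $e'$, let $j$ be its codimension, and put $p=\Pi_Ue'$. Comparison with $\mathbb R^d$ gives $\|e'-p\|\le\sqrt{c_j}$. If $\Pi_Uz_i=0$, then $z_i^\top p=0$. Otherwise $U'=U\cap z_i^\perp$ has codimension $j+1$, and
\[
\|\Pi_{U'}e'\|^2=\|p\|^2-\frac{(z_i^\top p)^2}{\|\Pi_Uz_i\|^2}.
\]
Comparison with $U'$ then gives $|z_i^\top p|\ge M\sqrt{c_j}+MB'+2\delta$. Since $\|e_k-p\|\le\sqrt{c_j}+B'$, the number $z_i^\top e_k$ has the sign of $z_i^\top p$ and absolute value at least $2\delta$. By~\eqref{eq:nu}, we obtain $\nu_{k,i}z_i^\top p\le0$ in both cases. Summing over $i$ gives $p^\top(e_k-e')\ge0$. Hence
\[
V(e_k)^2\ge\|\Pi_Ue_k\|^2+c_j\ge\|p\|^2+2p^\top(e_k-e')+c_j\ge V(e')^2.\qedhere
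\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

\paragraph{One clock for each sample.}
Define
\[
\sigma_{k,i}=\beta_i^{-1}(\ell_i(k)),\qquad J_{k,i}=[\sigma_{k,i},\sigma_{k+1,i}],\qquad
x_k=P(0)+\sum_iz_i\int_0^{\sigma_{k,i}}\lambda_i(s)\,ds.
\]
Then $x_0=P(0)$ and $|\sigma_{k,i}-s_k|\le\Delta/\kappa$. Each level increases by at most $\bar\eta$ per step, so $|J_{k,i}|\le\bar\eta/\kappa$. Since $\lambda_i\le\bar\lambda$, there is $D\le C(\Delta+1)$ such that
\begin{equation}
M\|x_k-P(s)\|\le D\qquad\text{for }s=s_k\text{ and for }s\in J_{k,i}.
\label{eq:clocks}
\end{equation}
Put $\omega_i=\dot\beta_ie^{\beta_i}$ for $i\in\cF$ and $\omega_i=\dot\beta_i$ for $i\in\cR$. The definition of the levels gives
\[
\eta_{k,i}=\int_{J_{k,i}}\omega_i\,ds,\qquad
x_{k+1}-x_k=\sum_i\mu_{k,i}z_i,\qquad
\mu_{k,i}=\int_{J_{k,i}}\lambda_i\,ds\le\bar\lambda\bar\eta/\kappa.
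\]

\paragraph{Comparing the coefficients.}
Let $m_i(s)=z_i^\top P(s)$ and $A=\log(3+2\bar\lambda/\kappa)$. For every $t\ge A$ and almost every $s$,
\begin{equation}
\omega_iq(m_i+t)\le\lambda_i+\epsilon(s),\qquad
\omega_iq(m_i-t)\ge\lambda_i-\epsilon(s),\qquad
\epsilon(s)=\frac{e^{-t}}\kappa+\bar\lambda\,\mathbf 1\{s\le A/\kappa\}.
\label{eq:pointwise}
\end{equation}
For a rare sample, this follows from~\eqref{eq:rare}, because $q(m+t)\le e^{-t}$ when $m\ge0$ and $q(m-t)\ge1-e^{-t}$ when $m\le0$. For a frequent sample, $m_i\ge\beta_i$ gives $\omega_iq(m_i+t)\le e^{-t}/\kappa$. The second inequality is immediate unless $\lambda_i>0$ and $s>A/\kappa$. In that case $m_i=\beta_i\ge A$, and
\[
\omega_iq(m_i-t)=\frac{\dot\beta_i}{e^{-\beta_i}+e^{-t}}\ge\frac{\kappa e^A}2\ge\bar\lambda.
\]

\paragraph{Applying the comparison.}
Take $S=s_K+\Delta/\kappa$, $t=A+\log(1+S)$, and $\delta=D+t$. If $z_i^\top(w_k-x_k)>\delta$, then~\eqref{eq:clocks} gives $z_i^\top w_k\ge m_i(s)+t$ throughout $J_{k,i}$. If $z_i^\top(w_k-x_k)<-\delta$, it gives $z_i^\top w_k\le m_i(s)-t$. Since $q$ is decreasing, integrating~\eqref{eq:pointwise} proves~\eqref{eq:sign} with $\epsilon_{k,i}=\int_{J_{k,i}}\epsilon\,ds$. These errors satisfy
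\[
\sum_{k<K}\sum_i\epsilon_{k,i}\le n\int_0^S\epsilon\,ds\le\frac{n(1+\bar\lambda A)}\kappa.
\]
Lemma~\ref{lem:comparison} and~\eqref{eq:clocks} now give~\eqref{eq:main}. \qed

\paragraph{Omitted samples.}
Suppose some samples are left out of the profile and of the ideal path. For them,~\eqref{eq:sign} holds with $\mu_{k,i}=0$ and $\epsilon_{k,i}=\eta_{k,i}$. Thus~\eqref{eq:main} remains valid after adding $MN_i(K)$ for each omitted sample.

\subsection{Limit curves for networks}

We use the semismoothness of semialgebraic conservative fields \citep{davis2022}: for every $u$ and $i$,
\begin{equation}
\sup_{g\in D_i(y)}\bigl|f_i(y)-f_i(u)-g^\top(y-u)\bigr|=o(\|y-u\|)\qquad(y\to u).
\label{eq:semismooth}
\end{equation}
Let $\Omega=\{y:\min_if_i(y)>0\}$ and fix a profile $\beta$. A \emph{window sequence} consists of scales $R\to\infty$ and, for each scale, a run, an index range $k^-\le k\le k^+$ with $k^-<k^+$, and nondecreasing numbers $s_k\ge0$. We require the $s_k$ to be uniformly bounded and~\eqref{eq:scaled} to hold on these ranges. The sequence is \emph{confined} if $y_k=w_k/R$ lies in a fixed compact set $Y\subset\Omega$ for $k^-\le k<k^+$. A pair $(y,s)$ is \emph{feasible} if $f_i(y)\ge\beta_i(s)$ for all $i$.

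\begin{lemma}[Limit curves]
\label{lem:limit}
A confined window sequence has a subsequence along which the polygons through the points $(y_k,s_k)$, suitably parameterized, converge uniformly to a Lipschitz curve $(y(\tau),s(\tau))$, $0\le\tau\le\bar\tau$, with $y(\tau)\in Y$. There are nondecreasing Lipschitz functions $\Lambda_i$ such that, almost everywhere,
\begin{equation}
\dot s+\sum_i\dot\Lambda_i=1,\qquad\dot s\ge0,\qquad
\dot y=\sum_i\dot\Lambda_ig_i,\qquad g_i\in D_i(y),
\label{eq:limit}
\end{equation}
and
\begin{enumerate}
\item[(a)] $\dot\Lambda_i=0$ where $f_i(y)>\beta_i(s)$;
\item[(b)] $\dot s=0$ where $(y,s)$ is not feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity,
\[
y_{k+1}=y_k+\sum_i\mu_{k,i}\hat g_{k,i},\qquad
\mu_{k,i}=R^{L-2}\eta_{k,i}\,q\bigl(R^Lf_i(y_k)\bigr),\qquad\hat g_{k,i}\in D_i(y_k).
\]
The margins are bounded below on $Y$ by some $b>0$, so $\mu_{k,i}\to0$ uniformly. Also $s_{k+1}-s_k\to0$ uniformly, by~\eqref{eq:scaled} and $\dot\beta_i\ge\kappa$. Equation~\eqref{eq:euler} gives
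\[
\|y_{k+1}\|^2\ge\|y_k\|^2+2Lb\sum_i\mu_{k,i}.
\]
Thus $\sum_{k,i}\mu_{k,i}$ is uniformly bounded.

Put $\Lambda_{k,i}=\sum_{k^-\le j<k}\mu_{j,i}$ and $\tau_k=s_k-s_{k^-}+\sum_i\Lambda_{k,i}$. Interpolate $(y_k,s_k,\Lambda_k)$ linearly in $\tau$, and extend it constantly beyond $\tau_{k^+}$. These curves are uniformly Lipschitz. Along a subsequence, $\tau_{k^+}\to\bar\tau$ and the curves converge uniformly. On the $k$th piece, the derivative of $(y,\Lambda)$ lies in $\Phi(y_k)$, where
\[
\Phi(y)=\Bigl\{\Bigl(\sum_i\theta_ig_i,\ \theta\Bigr):\theta\ge0,\ \sum_i\theta_i\le1,\ g_i\in D_i(y)\Bigr\}.
\]
This map is locally bounded and has a closed graph and convex values. Uniform limits of such approximate solutions solve the differential inclusion \citep[Section~1.4]{aubin}. This proves~\eqref{eq:limit}.

For (a), take a short interval $J$ with $\min_Jf_i(y)\ge\max_J\beta_i(s)+3\varepsilon$. By~\eqref{eq:scaled} and $q(m)\le e^{-m}$, the steps inside $J$ have $\sum\mu_{k,i}\le R^{L-2}e^{-\varepsilon R^L}$ for large $R$. This tends to zero, so $\Lambda_i$ is constant on $J$.

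For (b), take a short interval $J=[\tau',\tau'']$ and an index $i$ with $\max_Jf_i(y)\le\min_J\beta_i(s)-3\varepsilon$. Suppose $s(\tau'')>s(\tau')$. Since $\beta_i$ is strictly increasing,~\eqref{eq:scaled} shows that sample $i$ receives exposure $\exp\{R^L(\beta_i(s(\tau''))+o(1))\}$ inside $J$. As $q(m)\ge e^{-m}/2$ for $m\ge0$, these steps have $\sum\mu_{k,i}\ge R^{L-2}e^{\varepsilon R^L}/2$. This contradicts the uniform bound.
\end{proof}

\begin{lemma}[Absence of jumps]
\label{lem:jump}
If a curve from Lemma~\ref{lem:limit} is feasible at $\tau_0$, then it is feasible on $[\tau_0,\bar\tau]$. On this interval, $y(\tau)=P(s(\tau))$ for an ideal path $P$.
\end{lemma}

\begin{proof}
By~\eqref{eq:euler} and the compactness of $Y\subset\Omega$, there is $c>0$ with
\begin{equation}
\frac{d}{d\tau}\|y\|=\frac{L\sum_i\dot\Lambda_if_i(y)}{\|y\|}\ge c\sum_i\dot\Lambda_i.
\label{eq:radial}
\end{equation}
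Suppose the curve is infeasible at some $\tau_2>\tau_0$. Let $\tau_1$ be the last feasible time before $\tau_2$, and put $u=y(\tau_1)$. By (b), $s$ is constant on $[\tau_1,\tau_2]$, so $\sum_i\dot\Lambda_i=1$ there. By (a), $\dot\Lambda_i>0$ implies $f_i(y)\le\beta_i(s)\le f_i(u)$. For almost every $\tau>\tau_1$ sufficiently close to $\tau_1$, equation~\eqref{eq:semismooth} therefore gives
\[
\frac12\frac{d}{d\tau}\|y-u\|^2=\sum_i\dot\Lambda_i\,g_i^\top(y-u)\le\frac c2\|y-u\|.
\]
Hence $\|y-u\|\le c(\tau-\tau_1)/2$. But~\eqref{eq:radial} gives $\|y\|-\|u\|\ge c(\tau-\tau_1)$, a contradiction.

The Lipschitz function $f_i(y)-\beta_i(s)$ has derivative zero almost everywhere on its zero set. By (a) and~\eqref{eq:chain}, $\dot\Lambda_i>0$ thus implies $g_i^\top\dot y\le\dot s/\kappa$ almost everywhere on $[\tau_0,\bar\tau]$. With~\eqref{eq:radial}, this yields
\[
c^2\Bigl(\sum_i\dot\Lambda_i\Bigr)^2\le\|\dot y\|^2\le\frac{\dot s}\kappa\sum_i\dot\Lambda_i.
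\]
Since $\dot s+\sum_i\dot\Lambda_i=1$, the derivative $\dot s$ is bounded away from zero. Reparameterizing by $s$ gives an ideal path with $\lambda_i=\dot\Lambda_i/\dot s$.
\end{proof}

The same zero-set argument and~\eqref{eq:euler} show that every ideal path of a network satisfies, almost everywhere,
\begin{equation}
\|\dot P\|^2=\sum_i\lambda_i\dot\beta_i,\qquad
P^\top\dot P=L\sum_i\lambda_if_i(P)=L\sum_i\lambda_i\beta_i.
\label{eq:energy}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:network-path}}

Let $b_0=\min_if_i(u_0)$. An ideal path from $u_0$ does not move until a constraint becomes tight, which requires $s\ge\kappa b_0$. Hence its margins are always at least $\kappa^2b_0$. By~\eqref{eq:energy},
\[
\kappa\|\dot P\|^2\le\sum_i\lambda_i\le\frac{\|P\|\,\|\dot P\|}{L\kappa^2b_0}.
\]
Thus $\|\dot P\|\le C\|P\|$. All ideal paths from $u_0$, on subintervals $[0,S']$ of $[0,S]$, therefore lie in one compact set $Y_0\subset\Omega$ and have uniformly bounded coefficients.

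Choose a compact neighborhood $Y\subset\Omega$ of $Y_0$. Stop each run at $K$ or at its first exit from $Y$. This gives a confined window sequence whose limit starts at the feasible pair $(u_0,0)$. By Lemmas~\ref{lem:limit} and~\ref{lem:jump}, a subsequence converges uniformly to an ideal path. That path lies in $Y_0$, so for large $R$ no exit occurs. This proves the first assertion.

Suppose the gradients are locally Lipschitz and $P,P'$ are two ideal paths from $u_0$. If $\lambda_i>0$, then $f_i(P)=\beta_i\le f_i(P')$, so $\nabla f_i(P)^\top(P-P')\le C\|P-P'\|^2$. The same holds with the paths exchanged. Hence $\frac{d}{ds}\|P-P'\|^2\le C'\|P-P'\|^2$, and $P=P'$ by Gronwall's inequality. \qed

\section{Proofs for Implicit Bias and Replay}

\subsection{Linear models}

\begin{proof}[Proof of Theorem~\ref{thm:linear-bias}]
Omit the rare samples with $c_i=0$. For the others, take $\beta_i(s)=\alpha_is$ or $\beta_i(s)=c_is$, and put $s_k=h_k$. The optimality conditions of~\eqref{eq:law} state that $P(s)=sw^*$ satisfies~\eqref{eq:ideal}--\eqref{eq:frequent} with constant coefficients. The discrepancy up to time $K$ and the omitted exposures are $o(h_K)$. Under the additional assumption they are $O(1)$. Both claims follow from Theorem~\ref{thm:linear} and the last paragraph of Appendix~\ref{app:linear}.
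\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Theorem~\ref{thm:linear-bias} with all $\alpha_i=1$ shows that (b) implies (a). For the converse, take the standard basis of $\mathbb R^n$ as data and $w_0=0$. Each coordinate is a run with one sample. Theorem~\ref{thm:linear} shows that the $i$th coordinate of $w_k$ equals $\log(1+N_i(k))+O(\log(2+h_k))$. The largest of these logarithms is $h_k+O(1)$. The maximum-margin direction has equal coordinates, so (a) implies (b).
\end{proof}

\subsection{Homogeneous networks}

In this subsection $\beta_i(s)=\alpha_is$. Consider index ranges with $k^-\to\infty$ and $h_{k^+}/h_{k^-}$ bounded. They form a window sequence with
\begin{equation}
R=h_{k^-}^{1/L},\qquad s_k=h_k/h_{k^-},\qquad\text{so that}\quad\bar w_k=s_k^{-1/L}y_k.
\label{eq:windows}
\end{equation}
It is confined if the points $\bar w_k$, $k^-\le k<k^+$, stay in a compact subset of $\Omega$.

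\begin{lemma}[Decrease of the rescaled norm]
\label{lem:descent}
Let $P$ be an ideal path on an interval in $(0,\infty)$, and put $\xi(s)=s^{-1/L}P(s)$. Then $\xi(s)\in\cK$ and $\|\xi\|$ is nonincreasing. If $\|\xi\|$ is constant on a nontrivial interval, then $\xi$ is constant there and is a KKT point. Moreover, the KKT points have only finitely many distinct norms.
\end{lemma}

\begin{proof}
Membership in $\cK$ follows from homogeneity. By~\eqref{eq:energy}, $\dot P$ is orthogonal to $P-Ls\dot P$. Since $\dot\xi=-s^{-1/L}(P-Ls\dot P)/(Ls)$, we obtain
\[
\xi^\top\dot\xi=-Ls\,\|\dot\xi\|^2.
\]
If $\|\xi\|$ is constant, then $\dot\xi=0$ and $P=Ls\sum_i\lambda_ig_i$ almost everywhere. Rescaling by~\eqref{eq:euler} gives the KKT conditions.

The KKT set is semialgebraic. It has finitely many components, and any two points of a component are joined within it by a continuous curve $x(t)$ that is $C^1$ outside a finite set. By~\eqref{eq:chain}, for almost every $t$ we have $g^\top\dot x=0$ whenever $f_i(x)=\alpha_i$ and $g\in D_i(x)$. The KKT conditions then give $x^\top\dot x=0$. The norm is thus constant on each component.
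\end{proof}

\begin{lemma}[Trapping]
\label{lem:trap}
Let $u\in\cK$ and $0<\varepsilon<\min_i\alpha_i$. Let $c>\|u\|$ differ from the norm of every KKT point. Put
\[
G=\{x:\|x\|<c,\ f_i(x)>\alpha_i-\varepsilon\text{ for all }i\}.
\]
Consider runs $w^{(r)}$ with a common schedule as in Theorem~\ref{thm:network-bias}, and indices $k_r\to\infty$ with $\bar w^{(r)}_{k_r}\to u$. For all sufficiently large $r$, we have $\bar w^{(r)}_k\in G$ for every $k\ge k_r$.
\end{lemma}

\begin{proof}
The set $G$ is open and contains $u$, and its closure is a compact subset of $\Omega$. Suppose that, along a subsequence, there is a first exit index $l_r>k_r$. We may assume that $h_{l_r}/h_{k_r}$ converges in $[1,\infty]$.

If the limit is finite, apply~\eqref{eq:windows} to the ranges $[k_r,l_r]$. The limit curve starts at the feasible pair $(u,1)$. By Lemmas~\ref{lem:jump} and~\ref{lem:descent}, its rescaled endpoint lies in $\cK$ and has norm at most $\|u\|$. It therefore lies in $G$. This is impossible, since it is a limit of points outside $G$.

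If the limit is infinite, let $k^+=l_r$ and let $k^-$ be the first index with $h_k\ge h_{l_r}/2$. For large $r$ we have $k^-\ge k_r$, so these windows are confined. On the limit curve, $s$ increases from $1$ to $2$. By Lemma~\ref{lem:limit}(b), the curve is feasible at some point with $s<2$. From that point on it is an ideal path. Its rescaled endpoint $\xi(2)$ lies in $\cK\setminus G$, so $\|\xi(2)\|\ge c$. On the other hand, $\|\xi\|$ is nonincreasing and at most $c$. Hence $\|\xi\|=c$ on a nontrivial interval. Lemma~\ref{lem:descent} gives a KKT point of norm $c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network-bias}]
Statement (iii) implies (i) by homogeneity.

\emph{(i) implies (ii).}
Write $\rho_k=\|w_k\|$ and $\eta_k=\sum_i\eta_{k,i}$. From some index $k_0$ on, $0<b\rho_k^L\le f_i(w_k)\le C\rho_k^L$ for a constant $b>0$. By~\eqref{eq:euler},
\[
\rho_{k+1}^2\ge\rho_k^2+2Lb\,\rho_k^L\,\eta_k\,q(C\rho_k^L).
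\]
Thus $\rho_k$ is nondecreasing, and summation gives $\rho_k^2\ge c\,(N(k)-N(k_0))\,e^{-C\rho_k^L}$. It follows that $\rho_k^L\ge c'h_k$ for large $k$.

In the other direction, $\rho_{k+1}-\rho_k\le C\eta_k\rho_k^{L-1}e^{-b\rho_k^L}$. Absorbing polynomial factors gives $\rho_{k+1}^L-\rho_k^L\le C'\eta_ke^{-b\rho_k^L/2}$. Therefore $e^{b\rho_k^L/2}$ increases by $O(\eta_k)$ per step, and $\rho_k^L=O(h_k)$.

Consequently, $\bar w_k$ eventually stays in a compact subset of $\Omega$. Apply Lemma~\ref{lem:limit} to windows~\eqref{eq:windows} on which $s$ runs from $1$ to $2$. By part (b), the limit curve has a feasible point $(y,s)$. Then $s^{-1/L}y\in\cK$ is a limit point of $(\bar w_k)$.

\emph{(ii) implies (iii).}
Let $u\in\cK$ be a limit point. Apply Lemma~\ref{lem:trap} with all runs equal, and let $\varepsilon\downarrow0$ and $c\downarrow\|u\|$. This shows that $(\bar w_k)$ is bounded, that all its limit points lie in $\cK$, and that $\limsup\|\bar w_k\|\le\|u\|$. The last inequality now applies to every limit point, so $\|\bar w_k\|$ converges.

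Given any limit point $u$, take windows that start along a subsequence converging to $u$ and on which $s$ runs from $1$ to $2$. By Lemmas~\ref{lem:limit} and~\ref{lem:jump}, a subsequence converges to an ideal path with $\xi(1)=u$. Every $\xi(s)$ is a limit point of $(\bar w_k)$, so $\|\xi\|$ is constant. By Lemma~\ref{lem:descent}, $u$ is a KKT point.

\emph{Case (A).}
Let $b_0=\min_if_i(u_0)$, and let $k_R$ be the first index with $h_k\ge b_0R^L/2$. All margins are at least $3b_0/4$ on a small ball around $u_0$. While $w_k/R$ stays in this ball, its total motion up to time $k_R$ is $O(R^{L-2}e^{-b_0R^L/4})$. It therefore stays there for large $R$, and $\bar w_{k_R}\to(2/b_0)^{1/L}u_0$. This point lies in $\cK$, because $\alpha_i\le1$. Lemma~\ref{lem:trap}, applied along any sequence $R\to\infty$, gives (i) for all sufficiently large $R$.

\emph{Case (B).}
The sets $D_i(w)$ are uniformly bounded and the $f_i$ are Lipschitz, since $L=1$. Let $\Lambda_k=\sum_{j<k}\sum_i\pi_{j,i}$. The inequality $q(m)(m-h)\le e^{-h}$, used with $h=h_k$, gives
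\[
\Lambda_k\le a^\top(w_k-w_0),\qquad\|w_k\|^2\le\|w_0\|^2+2+(2h_k+C)\Lambda_k.
\]
Hence $\Lambda_k$, $\|w_k\|$, and the length of the run up to time $k$ are all $O(h_k)$.

Fix an integer $J$. For large $h$, divide $[h,2h]$ into $J$ equal intervals. While $h_k$ crosses one of them, with right endpoint $h'$, the run has length $O(h/J)$. During these steps, sample $i$ receives exposure $e^{(\alpha_i+o(1))h'}$, while its coefficients sum to $O(h)$. At one of the steps its margin is therefore at least $(\alpha_i-o(1))h'$. At the end of the interval, $f_i(\bar w_k)\ge\alpha_i-O(1/J)-o(1)$ for all $i$. Letting $h\to\infty$ and then $J\to\infty$ proves (ii).
\end{proof}

\subsection{Replay}

\begin{proof}[Proof of Theorem~\ref{thm:replay}]
For the converse statement, the multipliers $\lambda$ show that $w^\circ$ solves~\eqref{eq:law} with $\alpha_i=1$ and $c_i=\lambda_i$. Theorem~\ref{thm:linear-bias} applies.

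For the lower bound, suppose the run retains the old task and $\sum_{i\in\cR}N_i(K)/h_K\to c<\infty$ along a sequence $K\to\infty$. All limits below are taken along this sequence. We show that $c\ge\lambda^\circ$.

\emph{The run follows the ray through $w^\circ$.}
Fix a multiplier vector $\lambda$ of~\eqref{eq:retention}, and put
\[
P(s)=sw^\circ,\qquad x_k=\sum_{i\in\cF}\lambda_i\ell_i(k)z_i+\sum_{i\in\cR}\lambda_ih_kz_i.
\]
Use the notation of Appendix~\ref{app:linear}, with $s_k=h_k$, $\kappa=1$, $\bar\lambda=\max_i\lambda_i$, and $\beta_i(s)=s$ for $i\in\cF$. Estimate~\eqref{eq:clocks} holds for $k\le K$ and $i\in\cF$ with $D=o(h_K)$. By retention, we can choose $t=o(h_K)$ such that $t\ge A+\log(1+h_K)$ and $z_i^\top w_k\ge-t$ for all $k\le K$ and $i\in\cR$. Put $\delta=D+t$.

For frequent samples,~\eqref{eq:pointwise} gives~\eqref{eq:sign} with total error $O(1)$, as before. Now let $i\in\cR$. If $z_i^\top(w_k-x_k)>\delta$, then $z_i^\top w_k\ge t$. We may take $\epsilon_{k,i}=\eta_{k,i}e^{-t}$, and these errors sum to $O(1)$. If $z_i^\top(w_k-x_k)<-\delta$, then $z_i^\top x_k>D$, so $z_i^\top w^\circ>0$. Thus $\lambda_i=0$, and the second implication in~\eqref{eq:sign} is trivial. Lemma~\ref{lem:comparison} gives
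\begin{equation}
\max_{k\le K}\|w_k-h_kw^\circ\|=o(h_K).
\label{eq:ray}
\end{equation}

\emph{The accumulated coefficients are multipliers.}
Joint separability gives
\begin{equation}
\gamma\sum_{j<k}\sum_i\pi_{j,i}\le\|w_k-w_0\|.
\label{eq:mass}
\end{equation}
After passing to a subsequence, $h_K^{-1}\sum_{k<K}\pi_{k,i}\to\lambda_i'\ge0$ for every $i$. By~\eqref{eq:ray}, $w^\circ=\sum_i\lambda_i'z_i$.

Suppose constraint $i$ has slack $\zeta>0$ at $w^\circ$, and fix $\varepsilon>0$. By~\eqref{eq:ray} and~\eqref{eq:mass}, the steps with $h_k\le\varepsilon h_K$ contribute $O(\varepsilon)$ to $\lambda_i'$. For the later steps,~\eqref{eq:ray} gives
\[
\pi_{k,i}\le\eta_{k,i}e^{-h_k}e^{-\zeta\varepsilon h_K/2}\quad(i\in\cF),\qquad
\pi_{k,i}\le\eta_{k,i}e^{-\zeta\varepsilon h_K/2}\quad(i\in\cR).
\]
We have $\sum_{k<K}\eta_{k,i}e^{-h_k}=O(h_K)$ in the first case and $N_i(K)=O(h_K)$ in the second. The later steps thus contribute nothing to $\lambda_i'$. Letting $\varepsilon\to0$ gives $\lambda_i'=0$.

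Hence $\lambda'$ is a multiplier vector of~\eqref{eq:retention}. Since $\pi_{k,i}\le\eta_{k,i}$, we conclude that $c\ge\sum_{i\in\cR}\lambda_i'\ge\lambda^\circ$.
\end{proof}

\end{document}
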